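\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{enumerate}
\usepackage{mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\tp}{{\scriptscriptstyle\mathsf{T}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\sfs}{\mathsf{s}}
\newcommand{\geo}{\mathrm{geo}}
\DeclareMathOperator{\Herm}{Herm}
\DeclareMathOperator{\Skew}{Skew}
\DeclareMathOperator{\GD}{GD}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
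\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title[Universality of the bundle-based distance]{Universality of the bundle-based distance for positive semidefinite matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The geometric distance of Liu and Ye compares two positive semidefinite (PSD) matrices by combining a distance $d$ between their ranges with a divergence $\delta$ between their positive definite parts. We ask which finite tables of dissimilarities it can produce. A table is a symmetric matrix with zero diagonal and positive off-diagonal entries. We work with real matrices, with $d$ any of nine standard subspace distances, and with $\delta$ the geodesic distance or any of the unbounded log-det type divergences treated by Liu and Ye. Let $\cN(n,r)$ be the largest $N$ such that every table on $N$ points is realized exactly by $n\times n$ PSD matrices of rank $r$. \emph{(1)} Every table is realized by sufficiently large matrices, whose ranks may be prescribed arbitrarily as long as they are at least two. \emph{(2)} In rank two, the triangle inequality is replaced by an inequality on $2n+1$ matrices, and $\cN(n,2)=2n$ for $n\ge 23$. \emph{(3)} For $r\ge3$ and $n\ge 4r-5$ we have $(2r-4)(n-4r+6)\le \cN(n,r)\le 2rn$. Thus the count of parameters is asymptotically sharp when $r\to\infty$ and $r/n\to0$, and matrices of size $O(\sqrt N)$ realize all tables on $N$ points. \emph{(4)} When $d$ and $\delta$ are the geodesic distances and the ranks are equal, the triangle inequality holds up to a factor of order $\kappa^{1/4}$, where $\kappa$ is the condition number. The exponent is optimal.
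\end{abstract}
\maketitle

\section{Introduction}
Low rank positive semidefinite (PSD) matrices are common descriptors of data. Examples are covariance matrices of small samples and Gram matrices of landmarks in the plane or in space \cite{KDBBA20}. Many procedures for clustering and classification see these descriptors only through the table of their pairwise dissimilarities, so one would like to know which tables a given measurement can produce. For the Euclidean distance the answer is classical \cite{Menger28,Schoenberg35}. In this paper we consider the geometric distance $\GD_{d,\delta}$ of Liu and Ye \cite{LY23} and ask: \emph{which finite tables are tables of geometric distances, and how large must the matrices be?}

To compute $\GD_{d,\delta}(A,B)$, one measures the distance $d$ between the ranges of $A$ and $B$, aligns the ranges by their principal vectors, and compares the resulting positive definite (PD) matrices by a divergence $\delta$. The construction extends the point-set distances of \cite{YL16,LSY19}. Suppose the ranks are equal and $d,\delta$ are the geodesic distances. Then the alignment is a parallel transport, and for generic $A,B$ one obtains the closeness measure of Bonnabel and Sepulchre \cite{BS10}. This measure is used for matrices of rank two and three in \cite{KDBBA20}.

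Little seems to be known about the values of $\GD_{d,\delta}$ on more than two matrices. Bonnabel and Sepulchre showed by an example, in which $\delta$ has a large weight, that their measure is not a metric \cite[Proposition~1]{BS10}. Liu and Ye observed that the triangle inequality can fail for unequal ranks, and stated that it holds for the geodesic distances when the ranks are equal \cite[Remark~8.2]{LY23}. The latter statement is incorrect, for the following reason. Take three planes in $\R^3$ whose normals form a triangle with sides of order $\sqrt\eta$ and area of order $\eta$. Parallel transport around the triangle rotates a plane by an angle of order $\eta$. Such a rotation moves an ellipse with axis ratio $1/\eta$ by a distance of order one. Hence two of the three geometric distances can tend to zero while the third does not (cf.\ Example~\ref{ex:triangle}).

We show that this effect can be controlled for all pairs in a large configuration at once. Throughout, matrices are real and $(d,\delta)$ is a \emph{standard pair}: $d$ is one of the nine subspace distances in \cite[Section~7]{LY23} and $\delta$ is one of the unbounded divergences in \cite[Theorem~6.5]{LY23}. A \emph{table} is a symmetric matrix with zero diagonal and positive off-diagonal entries. Let $\Herm^+_{n,r}$ be the manifold of $n\times n$ PSD matrices of rank $r$, and let $\cN(n,r)$ be the largest $N$ such that every table on $N$ points is realized exactly in $\Herm^+_{n,r}$. We prove the following results.
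\begin{enumerate}[(a)]
\item Every table is realized, by matrices of any prescribed ranks $r_1,\dots,r_N\ge2$ and of size $\max_i r_i+\lceil N/2\rceil-1$ (cf.\ Theorem~\ref{thm:universal}). In particular, $\GD_{d,\delta}$ satisfies no nontrivial inequality that holds for all sizes, even in a single rank $r\ge2$.
\item In rank two, $2n-2\le\cN(n,2)\le 2n$ for all $n\ge2$, and $\cN(n,2)=2n$ for $n\ge23$ (cf.\ Theorem~\ref{thm:ranktwo}). The upper bound comes from an inequality on $2n+1$ matrices (cf.\ Proposition~\ref{prop:inequality}). It is about half of what a count of parameters allows.
\item For $r\ge 3$ and $n\ge4r-5$ we have (cf.\ Theorem~\ref{thm:higher})
\[
(2r-4)(n-4r+6)\le\cN(n,r)\le 2\dim\Herm^+_{n,r}+1=2rn-r^2+r+1 .
\]
The two bounds are asymptotically equal when $r\to\infty$ and $r/n\to0$. Moreover, $\cN(n,r)$ has order $rn$ for $2\le r\le n/2$, and every table on $N$ points is realized by matrices of size at most $\sqrt{8N}+10$. The order $\sqrt N$ is optimal for matrices of a common rank (cf.\ Corollary~\ref{cor:size}).
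\item If $d$ and $\delta$ are the geodesic distances, then on $\Herm^+_{n,r}$ the triangle inequality holds along any chain up to a factor $1+2\kappa^{1/4}$. Here $\kappa$ is the condition number of the first matrix on its range. The exponent is optimal for $2\le r<n$ (cf.\ Section~\ref{sec:relaxed}).
\end{enumerate}

Two classical universal spaces provide a comparison. Every metric on $N$ points embeds isometrically in $\ell_\infty^{N-1}$ (see \cite[Chapter~15]{Matousek02}). Every table on $N$ points embeds in a pseudo-Euclidean space of dimension $N-1$, whose signature depends on the table \cite{Goldfarb84}. By (c), a single manifold $\Herm^+_{n,r}$ of dimension $N/2+O(N^{2/3})$ realizes all tables on $N$ points, whereas none of dimension below $(N-1)/2$ does.

The matrices we construct are in general ill-conditioned, and (d) shows that this is necessary for tables that are far from metrics. We do not determine $\cN(n,2)$ for $3\le n\le22$, nor the order of $\cN(n,r)$ when $r$ is close to $n$.

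\section{Preliminaries and notations}
\subsection{PSD matrices and principal angles}
We keep the notation $\Herm^+_{n,r}$ of \cite{LY23}, although our matrices are real. This manifold has dimension $rn-\binom r2$. We write $V(n,r)$ for the set of $n\times r$ matrices with orthonormal columns, $\Skew_N$ for the space of skew-symmetric $N\times N$ matrices, $[N]$ for $\{1,\dots,N\}$, and $\one$ for the vector of all ones. The Frobenius and nuclear norms are $\lVert\cdot\rVert$ and $\lVert\cdot\rVert_\ast$.

Let $A\in\Herm^+_{n,r}$ and $B\in\Herm^+_{n,s}$ with $r\le s$. We write
\[
A=USU^\tp,\quad B=VTV^\tp,\qquad U\in V(n,r),\quad V\in V(n,s),\quad S,T\succ0,
\]
and take a singular value decomposition $M\coloneqq U^\tp V=O_1\begin{bmatrix}\Sigma&0\end{bmatrix}O_2^\tp$. The diagonal entries of $\Sigma$ are the cosines of the \emph{principal angles} $\theta_1\le\dots\le\theta_r$. The columns of $UO_1$ and $VO_2$ are \emph{principal vectors}. We call $Q\coloneqq O_1\begin{bmatrix}I_r&0\end{bmatrix}O_2^\tp$ a \emph{polar factor} of $M$. If $\theta_r<\pi/2$, then $Q=(MM^\tp)^{-1/2}M$ is unique and depends smoothly on $M$.

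\subsection{Geometric distance}
The Asimov, Binet--Cauchy, chordal, Fubini--Study, Martin, Procrustes, projection, spectral and geodesic distances are functions of the principal angles \cite{YL16}. Each of them has the following property.
\begin{itemize}
\item[(P1)] The function $d$ is continuous with values in $[0,\infty]$. It vanishes exactly when all angles vanish, and is unchanged when zero angles are added. Its square is locally Lipschitz where $\theta_r<\pi/2$.
\end{itemize}
The divergences in \cite[Theorem~6.5]{LY23} have the form $\delta(S,T)=\bigl(\sum_k g(\lambda_k(S^{-1}T))\bigr)^{\gamma}$. The geodesic distance has $g(\lambda)=\log^2\lambda$ and $\gamma=1/2$. The $\alpha\beta$ log-det, Stein or Burg, and Itakura--Saito families have $\gamma=1$ and $g(\lambda)$ equal to
\[
\frac1{\alpha\beta}\log\frac{\alpha\lambda^\beta+\beta\lambda^{-\alpha}}{\alpha+\beta},\qquad
\frac{\lambda^{\alpha}-\alpha\log\lambda-1}{\alpha^2},\qquad
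\frac{-\alpha\log\lambda-\log(1-\alpha\log\lambda)}{\alpha^2},
\]
respectively. Here $\alpha,\beta,\alpha+\beta$ are nonzero, and we set $g=\infty$ where a logarithm is undefined. Up to positive factors, these families include the Kullback--Leibler, Bhattacharyya and R\'enyi divergences. Differentiating in $\log\lambda$ verifies the following property.
\begin{itemize}
\item[(P2)] We have $\gamma\in\{1/2,1\}$ and $g(1)=0$. The function $g$ is finite and smooth on an open interval containing $1$, and is infinite outside it. On this interval it strictly decreases to the left of $1$, strictly increases to the right of $1$, and tends to $\infty$ at both ends.
\end{itemize}
We fix a standard pair $(d,\delta)$. Only (P1) and (P2) will be used, so $d$ and $\delta$ may also be given positive weights. The bounded modifications $h\circ\delta$ in \cite[Section~6.2]{LY23} are not covered.

If $\theta_r<\pi/2$, then by \cite[Corollary~4.6 and Theorem~6.5]{LY23} the geometric distance is given by
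\begin{equation}\label{eq:GD}
\GD_{d,\delta}(A,B)^2=d(\theta_1,\dots,\theta_r)^2+\Bigl(\sum_{k=1}^r g(\lambda_k)\Bigr)^{2\gamma},\qquad
\lambda_k=\begin{cases}\lambda_k(S^{-1}QTQ^\tp),& r=s,\\ \max\{1,\lambda_k(S^{-1}QTQ^\tp)\},& r<s.\end{cases}
\end{equation}
For equal ranks we use the divergence itself, as in \cite[Example~4.3 and Section~5]{LY23}. For unequal ranks, $\GD_{d,\delta}(B,A)=\GD_{d,\delta}(A,B)$. We write $\GD_\geo$ when $d=(\sum_k\theta_k^2)^{1/2}$ and $\delta$ is the geodesic distance.

If $\theta_r=\pi/2$, then \cite[Definition~4.1]{LY23} involves an optimization over the compact set of principal vectors. We need only two facts about this case: $\GD_{d,\delta}\ge d$, and for $\GD_\geo$ formula \eqref{eq:GD} holds with some polar factor $Q$.

We say that $A_1,\dots,A_N$ \emph{realize} a table $D$ if $\GD_{d,\delta}(A_i,A_j)=D_{ij}$ for all $i,j\in[N]$. Every table extends to a table on more points. Hence all tables on at most $\cN(n,r)$ points are realized in $\Herm^+_{n,r}$.

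\section{Realization by parallel transport}
In this section we reduce the realization of a table to a first order problem about polar factors, and we record the count of parameters.

\subsection{Matrices with one large eigenvalue}
Let $r\ge2$, let $u\in\R^r$ be a unit vector and let $0<\eta<1$. We set
\[
S_\eta\coloneqq I_r+(\eta^{-2}-1)uu^\tp .
\]
For $\tau\ge0$, let $\lambda(\tau)\ge1$ be the solution of $\lambda+\lambda^{-1}=2+\tau^2$, and define
\[
\psi(\tau)\coloneqq\bigl(g(\lambda(\tau))+g(\lambda(\tau)^{-1})\bigr)^\gamma,\qquad \psi_+(\tau)\coloneqq g(\lambda(\tau))^\gamma .
\]
By (P2), both functions are continuous, strictly increasing where finite, and take every value in $[0,\infty)$.

\begin{lemma}\label{lem:spike}
Let $Q\in O(r)$ and $\tau=(\eta^{-1}-\eta)\sin\angle(u,Qu)$. Then the eigenvalues of $S_\eta^{-1}QS_\eta Q^\tp$ are $\lambda(\tau),\lambda(\tau)^{-1},1,\dots,1$.
\end{lemma}
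\begin{proof}
Put $v=Qu$. The matrix equals $\bigl(I_r-(1-\eta^2)uu^\tp\bigr)\bigl(I_r+(\eta^{-2}-1)vv^\tp\bigr)$. It preserves a plane containing $u$ and $v$, and is the identity on the orthogonal complement. On the plane its determinant is $1$ and its trace is $2+(\eta^{-1}-\eta)^2(1-\langle u,v\rangle^2)$.
\end{proof}

\begin{definition}[Attainable matrix]\label{def:attainable}
Let $\mathbf U=(U_1^0,\dots,U_N^0)$ be a tuple in $V(n,r)$ such that every $(U_i^0)^\tp U_j^0$ is PD. We call $t^0\in\Skew_N$ \emph{attainable at $\mathbf U$} if there are a unit vector $u\in\R^r$, a neighbourhood $\mathcal T$ of $t^0$ in $\Skew_N$, and continuous maps $U_i(\cdot,\eta):\mathcal T\to V(n,r)$ for all small $\eta>0$, such that
\[
U_i(t,\eta)\to U_i^0,\qquad \eta^{-1}\sin\angle(u,Q_{ij}u)\to|t_{ij}|\qquad(\eta\to0)
\]
uniformly on $\mathcal T$. Here $Q_{ij}$ is the polar factor of $U_i(t,\eta)^\tp U_j(t,\eta)$.
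\end{definition}

\begin{proposition}\label{prop:realize}
Let $D$ be a table on $N$ points, let $r_1,\dots,r_N\ge r\ge2$ be integers and put $R=\max_i r_i$. Let $\mathbf U$ be as in Definition~\ref{def:attainable}, and assume that the distance $d_{ij}$ between the ranges of $U_i^0$ and $U_j^0$ is less than $D_{ij}$ for $i\ne j$. Define $\tau_{ij}>0$ by
\[
d_{ij}^2+\psi_{ij}(\tau_{ij})^2=D_{ij}^2,\qquad \psi_{ij}\coloneqq\begin{cases}\psi,&r_i=r_j,\\ \psi_+,&r_i\ne r_j.\end{cases}
\]
If some $t^0\in\Skew_N$ with $|t^0_{ij}|=\tau_{ij}$ for all $i\ne j$ is attainable at $\mathbf U$, then $D$ is realized by matrices $A_i\in\Herm^+_{n+R-r,r_i}$.
\end{proposition}
\begin{proof}
We consider
\[
A_i(t,\eta)\coloneqq U_i(t,\eta)S_\eta U_i(t,\eta)^\tp\oplus I_{r_i-r}\oplus 0_{R-r_i}.
\]
For $r_i\le r_j$, the polar factor of the pair $(A_i,A_j)$ is $Q_{ij}\oplus\begin{bmatrix}I_{r_i-r}&0\end{bmatrix}$. The identity blocks therefore contribute only zero angles and eigenvalues equal to $1$ in \eqref{eq:GD}. Let $d_{ij}(t,\eta)$ be the distance between the ranges. Lemma~\ref{lem:spike} gives, for small $\eta$,
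\begin{equation}\label{eq:spikeGD}
\GD_{d,\delta}(A_i,A_j)^2=d_{ij}(t,\eta)^2+\psi_{ij}\bigl((\eta^{-1}-\eta)\sin\angle(u,Q_{ij}u)\bigr)^2 .
\end{equation}
Since $Q_{ji}=Q_{ij}^\tp$, this expression is symmetric in $i$ and $j$.

Choose $\varepsilon>0$ such that the box $\mathcal B=\{t:|t_{ij}-t^0_{ij}|\le\varepsilon\text{ for }i<j\}$ lies in $\mathcal T$, and such that $\varepsilon<\tau_{ij}$ and $\psi_{ij}(\tau_{ij}+2\varepsilon)<\infty$ for all $i<j$. For small $\eta$, the functions $\GD_{d,\delta}(A_i,A_j)^2-D_{ij}^2$ are continuous on $\mathcal B$. As $\eta\to0$, they converge uniformly to
\[
\psi_{ij}(|t_{ij}|)^2-\psi_{ij}(\tau_{ij})^2 .
\]
This limit is a positive constant on one of the two faces $t_{ij}=t_{ij}^0\pm\varepsilon$ and a negative constant on the other. For small $\eta$, the Poincar\'e--Miranda theorem \cite{Kulpa97} yields a point $t\in\mathcal B$ at which all $\binom N2$ functions vanish.
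\end{proof}

\subsection{The count of parameters}
\begin{proposition}\label{prop:count}
If $N>2\dim\Herm^+_{n,r}+1$, then there is $\varepsilon_0>0$ such that, among the tables on $N$ points with entries below $\varepsilon_0$, those realized in $\Herm^+_{n,r}$ form a set of measure zero. In particular, $\cN(n,r)\le2rn-r^2+r+1$.
\end{proposition}
\begin{proof}
By (P1), there is $\varepsilon_0>0$ such that $d<\varepsilon_0$ implies $\theta_r<\pi/2$. The pairs with $\GD_{d,\delta}<\varepsilon_0$ then form an open set on which \eqref{eq:GD} holds. The numbers $\sin\theta_k$ are the singular values of $(I_n-VV^\tp)U$, and the $\lambda_k$ are the eigenvalues of a symmetric matrix depending smoothly on $(U,S,V,T)$. Hence $\GD_{d,\delta}^2$ is locally Lipschitz on this set. It follows that the realized tables with entries below $\varepsilon_0$ have Hausdorff dimension at most $N\dim\Herm^+_{n,r}<\binom N2$.
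\end{proof}

\section{Tables in rank two}
\subsection{Planes and isotropic vectors}
We use the classical description of oriented planes by the complex quadric. A nonzero vector $z\in\C^n$ with $z^\tp z=0$ determines
\[
U(z)\coloneqq\frac{\sqrt2}{\lVert z\rVert}\begin{bmatrix}\re z&\im z\end{bmatrix}\in V(n,2),
\]
and every element of $V(n,2)$ arises from a unique unit vector $z$ in this way. The next lemma identifies the polar factor with the relative phase $\arg z^\ast z'$, which is familiar from the theory of geometric phases (see \cite{CEM13}).

\begin{lemma}\label{lem:phase}
Let $z,z'$ be isotropic unit vectors such that $M=U(z)^\tp U(z')$ has positive determinant. Then the polar factor of $M$ is a rotation $Q=\left[\begin{smallmatrix}\cos\phi&\sin\phi\\-\sin\phi&\cos\phi\end{smallmatrix}\right]$, and
\[
z^\ast z'=\tfrac12(\cos\theta_1+\cos\theta_2)\,e^{\ii\phi}.
\]
\end{lemma}
\begin{proof}
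We have $2z^\ast z'=\tr M+\ii(M_{12}-M_{21})$. Write $M=PQ$ with $P\succ0$. Then $\tr M=\cos\phi\,\tr P$ and $M_{12}-M_{21}=\sin\phi\,\tr P$, while $\tr P=\cos\theta_1+\cos\theta_2$.
\end{proof}

Put $v=(e_1+\ii e_2)/\sqrt2$, and identify $\C^{n-2}$ with the span of $e_3,\dots,e_n$. For $\alpha\in\R$ and $x\in\C^{n-2}$, the vector
\[
z(\alpha,x)\coloneqq e^{\ii\alpha}\bigl(v-q(x)\bar v+x\bigr),\qquad q(x)\coloneqq\tfrac12x^\tp x,
\]
is isotropic, and
\begin{equation}\label{eq:chart}
z(\alpha,x)^\ast z(\alpha',x')=e^{\ii(\alpha'-\alpha)}\bigl(1+x^\ast x'+\overline{q(x)}q(x')\bigr).
\end{equation}
Let $\mathbf U_0$ be the constant tuple $U_i^0=\begin{bmatrix}e_1&e_2\end{bmatrix}$. For $a,b\in\R^N$ we write $a\wedge b=ab^\tp-ba^\tp$, and we denote the entries of $a$ by $a(i)$.

\begin{lemma}\label{lem:chart}
Suppose that for $t$ in a compact neighbourhood of $t^0\in\Skew_N$ we are given $b_0(t)\in\R^N$ and $x_i(t,\eta)\in\C^{n-2}$, continuous in $t$. Suppose that, uniformly in $t$ as $\eta\to0$,
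\[
x_i\to0,\qquad \eta^{-1}\im\bigl(x_i^\ast x_j+\overline{q(x_i)}q(x_j)\bigr)\to(t-\one\wedge b_0)_{ij}.
\]
Then $t^0$ is attainable at $\mathbf U_0$.
\end{lemma}
\begin{proof}
Take $z_i=z(\eta b_0(i),x_i)$ and $U_i=U(z_i)$. Then $U_i\to U_i^0$. Since $(\one\wedge b_0)_{ij}=b_0(j)-b_0(i)$, formula \eqref{eq:chart} gives $\arg z_i^\ast z_j=\eta t_{ij}+o(\eta)$. The claim follows from Lemma~\ref{lem:phase}, with any unit vector $u$.
\end{proof}

\subsection{Every table is realized}
Proposition~\ref{prop:realize} leaves us free to choose the signs of the entries of $t^0$.

\begin{lemma}\label{lem:signs}
Let $N$ be even and let $\tau_{ij}=\tau_{ji}>0$ for $i\ne j$. There is a nonsingular $t^0\in\Skew_N$ with $|t^0_{ij}|=\tau_{ij}$ such that $(t^0)^{-1}\one$ has at least $N/2$ nonzero entries.
\end{lemma}
\begin{proof}
The Pfaffian is a nonzero multilinear polynomial in the signs of the entries above the diagonal. Hence some choice of signs gives a nonsingular matrix $t$. Let $E$ be a diagonal matrix with entries $\pm1$. Each entry of $t^{-1}E\one$ is a nonzero linear form in these signs, so it is nonzero for at least half of all $E$. For some $E$, the vector $(EtE)^{-1}\one=Et^{-1}E\one$ therefore has at least $N/2$ nonzero entries. We take $t^0=EtE$.
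\end{proof}

A nonsingular $t\in\Skew_N$ defines a symplectic form $\sfs(a,b)\coloneqq-a^\tp t^{-1}b$ on $\R^N$. A basis consisting of pairs $(a_l,b_l)$ is symplectic for $\sfs$ if and only if $t=\sum_l a_l\wedge b_l$. We recall a consequence of the symplectic Gram--Schmidt process. Any linearly independent, pairwise orthogonal vectors $a_l$, together with any symplectic pairs orthogonal to them and to each other, can be completed to a symplectic basis. If the given vectors depend continuously on $t$, then locally so does the completion.

\begin{theorem}[universality]\label{thm:universal}
Let $D$ be a table on $N$ points and let $r_1,\dots,r_N\ge2$ be integers. Put $n'=\max_i r_i+\lceil N/2\rceil-1$. Then $D$ is realized by matrices $A_i\in\Herm^+_{n',r_i}$. In particular, $\cN(n,r)\ge2(n-r)+2$ for $2\le r\le n$.
\end{theorem}
\begin{proof}
After adding a point of rank two if necessary, we may assume that $N=2n-2$. We apply Proposition~\ref{prop:realize} with $r=2$ and $\mathbf U=\mathbf U_0$, and we choose $t^0$ by Lemma~\ref{lem:signs}. Completing $\one$ to a symplectic basis gives
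\[
t=\one\wedge b_0+\sum_{l=1}^{n-2}a_l\wedge b_l,
\]
continuously in $t$ near $t^0$. Let $x_i=\sqrt\eta\,\bigl(a_l(i)+\ii b_l(i)\bigr)_{l=1}^{n-2}$. Then $\im x_i^\ast x_j=\eta\,(t-\one\wedge b_0)_{ij}$ and $q(x_i)=O(\eta)$. By Lemma~\ref{lem:chart}, $t^0$ is attainable at $\mathbf U_0$. The resulting matrices have size $n+\max_ir_i-2=n'$.
\end{proof}

\subsection{Two more points}
The proof above discards the term $\overline{q(x_i)}q(x_j)$. For large $n$, this term can carry one more symplectic pair. We write $ab$ for the entrywise product of $a,b\in\R^N$. For $I\subseteq[N]$, we write $\R^I$ for the vectors supported on $I$ and $\one_I$ for the indicator vector of $I$.

\begin{lemma}\label{lem:product}
Let $N=2n\ge46$, and let $t^0\in\Skew_N$ be a nonsingular matrix such that $(t^0)^{-1}\one$ has at least three nonzero entries. Then for $t$ near $t^0$ there are vectors $a_l,b_l\in\R^N$, continuous in $t$, such that
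\begin{equation}\label{eq:product}
t=\one\wedge b_0+\sum_{l=1}^{n-2}a_l\wedge b_l+(a_1a_2)\wedge(a_1a_3).
\end{equation}
\end{lemma}
\begin{proof}
We first work at $t=t^0$. We claim that there is a partition $[N]=I\sqcup J\sqcup K$ such that $\sfs(\one,\cdot)$ is nonzero on each of $\R^I,\R^J,\R^K$, and such that the ranks of $\sfs$ on
\begin{equation}\label{eq:ranks}
\R^I\times\R^J,\quad \R^K\times\R^J,\quad \R^I\times\R^K,\quad \R^I\times\R^I,\quad \R^K\times\R^K
\end{equation}
are at least $3,3,6,6,10$, respectively.

To prove the claim, choose three indices in the support of $(t^0)^{-1}\one$ and put one in each part. Deleting them from the matrix of $\sfs$ leaves a skew-symmetric matrix of rank at least $N-6\ge40$. This matrix has a nonsingular principal submatrix of order $40$. By the Laplace expansion of Pfaffians, the corresponding $40$ indices split into sets of sizes $6,6,12,6,10$, each with a nonsingular principal submatrix. Next, a skew-symmetric matrix $X$ of order $2k$ satisfies
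\[
2^k\Pf X=\sum_{|Y|=k}\pm\det X_{Y,Y^c}.
\]
So each of the first three sets splits into two halves with a nonsingular off-diagonal block. We assign these halves to $(I,J)$, $(K,J)$ and $(I,K)$, and the last two sets to $I$ and $K$. The remaining indices are assigned arbitrarily. This proves the claim.

We now choose five vectors in turn.

\emph{The vector $a_1$.} We take $a_1\in\one_I+\R^J$ with $\sfs(\one,a_1)=0$. The solutions form a hyperplane in $\one_I+\R^J$. As $a_1$ ranges over it, the restriction of $\sfs(a_1,\cdot)$ to $\R^I$ ranges over an affine space of dimension at least $2$, by the first rank bound. The same holds for $\R^K$, by the second. For a generic solution, $\sfs(\one,\cdot)$ and $\sfs(a_1,\cdot)$ are thus linearly independent on $\R^I$ and on $\R^K$. Let $E\subseteq\R^I$ and $E'\subseteq\R^K$ be their common kernels. Both have codimension two.

\emph{The vectors $c_2,c_3$.} By the third and fourth rank bounds, $\sfs$ has rank at least $2$ on $E\times E'$ and on $E\times E$. So we may choose $c_2,c_3\in E$ such that $\sfs(c_2,c_3)=1$ and the forms $\sfs(c_2,\cdot)$, $\sfs(c_3,\cdot)$ are independent on $E'$. Their common kernel $E''\subseteq E'$ has codimension four in $\R^K$. By the last rank bound, $\sfs$ is nonzero on $E''\times E''$.

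\emph{The vector $a_2$.} We take $a_2\in c_2+E'$ orthogonal to $c_2$ and $c_3$. The solutions form a translate of $E''$, so we may also require that $\sfs(a_2,\cdot)$ be nonzero on $E''$. Then $\sfs(\one,\cdot)$, $\sfs(a_1,\cdot)$, $\sfs(c_2,\cdot)$, $\sfs(c_3,\cdot)$ and $\sfs(a_2,\cdot)$ are independent on $\R^K$. In particular, $\one,a_1,a_2$ are independent.

\emph{The vector $a_3$.} We take $a_3\in c_3+E'$ orthogonal to $c_2,c_3$ and $a_2$. The solutions form an affine space of dimension $|K|-5>3$, so we may also require that $a_3$ lie outside the span of $\one,a_1,a_2$.

Now $\one,a_1,a_2,a_3$ are independent, pairwise orthogonal, and orthogonal to the symplectic pair $(c_2,c_3)$. The vector $a_1$ equals $1$ on $I$ and vanishes on $K$, while $a_2,a_3$ vanish on $J$. Hence $a_1a_2=c_2$ and $a_1a_3=c_3$. Completing these vectors to a symplectic basis gives \eqref{eq:product}.

Finally, keep $I,J,K$ fixed and let $t$ vary. Each of $a_1,c_2,c_3,a_2,a_3$ solves a system of affine equations with independent linear parts. The coefficients are continuous in $t$ and in the vectors chosen earlier, and all other requirements are open conditions. The choices therefore extend continuously to a neighbourhood of $t^0$.
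\end{proof}

\begin{proposition}\label{prop:2n}
If $n\ge23$, then $\cN(n,2)\ge2n$.
\end{proposition}
\begin{proof}
Let $D$ be a table on $N=2n$ points. We take $\tau_{ij}$ as in Proposition~\ref{prop:realize} with $\mathbf U=\mathbf U_0$ and all ranks equal to two. We choose $t^0$ by Lemma~\ref{lem:signs} and use the decomposition \eqref{eq:product}. Put
\[
v_1=\frac{e_3+\ii e_4}{\sqrt2},\quad v_2=\frac{e_5+\ii e_6}{\sqrt2},\qquad
f_1=\bar v_1,\quad f_2=\frac{v_1+v_2}{\sqrt2},\quad f_3=\frac{\ii(v_1-v_2)}{\sqrt2}.
\]
The vectors $f_1,f_2,f_3$ are orthonormal, and we complete them to a unitary basis $f_1,\dots,f_{n-2}$ of $\C^{n-2}$. Among the products $f_k^\tp f_l$ with $k\le l\le3$, the only nonzero ones are $f_1^\tp f_2=1/\sqrt2$ and $f_1^\tp f_3=\ii/\sqrt2$. We define
\[
x_i=\sum_{l=1}^{n-2}\bigl(\mu_la_l(i)+\ii\eta\mu_l^{-1}b_l(i)\bigr)f_l,\qquad
\mu_l=\begin{cases}(2\eta)^{1/4},&l\le3,\\ \eta^{1/2},&l\ge4.\end{cases}
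\]
Then $x_i=O(\eta^{1/4})$, and
\[
\im x_i^\ast x_j=\eta\sum_{l=1}^{n-2}(a_l\wedge b_l)_{ij},\qquad
q(x_i)=\eta^{1/2}\bigl(a_1a_2+\ii a_1a_3\bigr)(i)+O(\eta^{3/4}).
\]
Consequently,
\[
\im\bigl(\overline{q(x_i)}q(x_j)\bigr)=\eta\bigl((a_1a_2)\wedge(a_1a_3)\bigr)_{ij}+O(\eta^{5/4}).
\]
By \eqref{eq:product} and Lemma~\ref{lem:chart}, $t^0$ is attainable at $\mathbf U_0$. Thus $D$ is realized in $\Herm^+_{n,2}$.
\end{proof}

\subsection{An inequality on \texorpdfstring{$2n+1$}{2n+1} matrices}
In a metric space, two points close to a third are close to each other. In $\Herm^+_{n,2}$ the following substitute holds.

\begin{proposition}\label{prop:inequality}
Let $n\ge2$, $0<\varepsilon\le1/4$ and $A_0,\dots,A_{2n}\in\Herm^+_{n,2}$. Suppose that $\GD_\geo(A_i,A_j)\le\varepsilon$ for all pairs $\{i,j\}$ other than $\{1,2\},\{3,4\},\dots,\{2n-1,2n\}$. Then
\[
\min_{1\le k\le n}\GD_\geo(A_{2k-1},A_{2k})\le6n\varepsilon .
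\]
\end{proposition}
\begin{proof}
We call the $n$ excluded pairs \emph{matched}. Write $A_i=U_iS_iU_i^\tp$, where $U_i=U(z_i)$ with $\lVert z_i\rVert=1$, and
\[
S_i=e^{\sigma_i}\diag(e^{\rho_i},e^{-\rho_i}),\qquad \rho_i\ge0 .
\]
After changing the sign of the second column of $U_i$ if necessary, we have $\det U_0^\tp U_i\ge1-\varepsilon^2/2>1/\sqrt2$. The number $\det U_i^\tp U_j$ is the inner product of the unit bivectors of $U_i$ and $U_j$, so it is positive for all $i,j$.

By Lemma~\ref{lem:phase}, $z_i^\ast z_j=c_{ij}e^{\ii\phi_{ij}}$, where $\phi_{ij}$ is the angle of the polar factor $Q_{ij}$. The distance $d_{ij}$ between the ranges is at most $2\varepsilon$. Hence $1\ge c_{ij}\ge1-d_{ij}^2/4\ge15/16$. We put
\[
\zeta_i=\sqrt{\sinh\rho_i}\,z_i,\qquad \omega_{ij}=\im\zeta_i^\ast\zeta_j .
\]
The eigenvalues of $S_i^{-1}Q_{ij}S_jQ_{ij}^\tp$ are $e^{\sigma_j-\sigma_i\pm h_{ij}}$ with $h_{ij}\ge0$. Taking the trace gives
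\[
\cosh h_{ij}=\cosh(\rho_i-\rho_j)+2\sinh\rho_i\sinh\rho_j\sin^2\phi_{ij}.
\]
Therefore
\begin{equation}\label{eq:ranktwo}
\GD_\geo(A_i,A_j)^2=d_{ij}^2+2(\sigma_i-\sigma_j)^2+2h_{ij}^2,\qquad
\sinh^2\frac{h_{ij}}2=\sinh^2\frac{\rho_i-\rho_j}2+\frac{\omega_{ij}^2}{c_{ij}^2}.
\end{equation}

For an unmatched pair, \eqref{eq:ranktwo} yields
\begin{equation}\label{eq:unmatched}
|\rho_i-\rho_j|\le h_{ij}\le\varepsilon/\sqrt2,\qquad |\omega_{ij}|\le\sinh(h_{ij}/2)\le0.36\,\varepsilon .
\end{equation}
For any pair, it yields $h_{ij}\le|\rho_i-\rho_j|+2|\omega_{ij}|/c_{ij}$. The quantity $\bigl(d_{ij}^2+2(\sigma_i-\sigma_j)^2+2(\rho_i-\rho_j)^2\bigr)^{1/2}$ is a pseudometric bounded above by $\GD_\geo$. Passing through $A_0$, we see that it is at most $2\varepsilon$. Thus for all $i,j$,
\begin{equation}\label{eq:matched}
\GD_\geo(A_i,A_j)\le2\varepsilon+3.02\,|\omega_{ij}|.
\end{equation}

Suppose first that $\rho_0\le\varepsilon$. Then $\rho_j\le2\varepsilon$ for all $j$, so $|\omega_{ij}|\le\sinh2\varepsilon\le2.1\varepsilon$. By \eqref{eq:matched}, all the distances are at most $9\varepsilon\le6n\varepsilon$.

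Suppose now that $\rho_0>\varepsilon$. Then
\[
\sinh\rho_j\le\sinh(\rho_0+\varepsilon)\le2\cosh\varepsilon\,\sinh\rho_0\le\tfrac94\sinh\rho_0,
\]
so $\lVert\zeta_j\rVert\le\frac32\lVert\zeta_0\rVert$. The $2n+1$ vectors $\zeta_j\in\C^n$ satisfy a nontrivial real linear relation $\sum_jy_j\zeta_j=0$. As $\zeta_0\ne0$, we may normalize it so that $\max_{j\ge1}|y_j|=y_k=1$ for some $k\ge1$. Then $|y_0|\le3n$. Let $k'$ be the index matched with $k$. From $\sum_jy_j\omega_{k'j}=0$ and \eqref{eq:unmatched} we obtain
\[
|\omega_{k'k}|\le0.36\,(5n-2)\,\varepsilon .
\]
By \eqref{eq:matched}, $\GD_\geo(A_k,A_{k'})\le6n\varepsilon$.
\end{proof}

\begin{theorem}[capacity in rank two]\label{thm:ranktwo}
For every standard pair and every $n\ge2$, we have $2n-2\le\cN(n,2)\le2n$. If $n\ge23$, then $\cN(n,2)=2n$.
\end{theorem}
\begin{proof}
The lower bounds are Theorem~\ref{thm:universal} and Proposition~\ref{prop:2n}. For the upper bound, consider the table on $\{0,\dots,2n\}$ with entries $1$ on the matched pairs and $\varepsilon$ on all other pairs. Suppose that it is realized in $\Herm^+_{n,2}$ for a sequence $\varepsilon\to0$.

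By (P1) and (P2), $\GD_{d,\delta}$ tends to zero along a sequence of pairs if and only if all $\theta_k$ and all $\log\lambda_k$ in \eqref{eq:GD} do. This condition does not depend on $(d,\delta)$. Hence $\GD_\geo$ tends to zero on the unmatched pairs, but is bounded away from zero on the matched pairs. This contradicts Proposition~\ref{prop:inequality}.
\end{proof}

Some restriction on $n$ is needed for the equality: $\GD_\geo$ is a metric on $\Herm^+_{2,2}$, so for this pair $\cN(2,2)=2$.

\section{Tables in higher rank}
In rank two, parallel transport is governed by a single skew-symmetric bilinear form. This is why $\cN(n,2)$ is only about half of the bound in Proposition~\ref{prop:count}. In higher rank we combine many such forms, with weights that vary from pair to pair.

\subsection{Variation of the polar factor}
Let $\R^n=E_1\oplus\dots\oplus E_{r-1}\oplus F$ be an orthogonal decomposition. For $i\in[N]$, let $x_i^l\in E_l$ and $w_i\in F$ be unit vectors such that the numbers
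\[
c^l_{ij}\coloneqq\langle x_i^l,x_j^l\rangle,\qquad c_{ij}\coloneqq\langle w_i,w_j\rangle
\]
are all positive. Put $U_i^0=\begin{bmatrix}x_i^1&\cdots&x_i^{r-1}&w_i\end{bmatrix}$. Then $(U_i^0)^\tp U_j^0$ is diagonal and PD. On families $X=(X_i^l)$ with $X_i^l\in F\cap w_i^\perp$, we define a linear map $L$ to $\Skew_N$ by
\begin{equation}\label{eq:L}
L(X)_{ij}\coloneqq\sum_{l=1}^{r-1}\frac{\langle X_i^l,w_j\rangle-\langle X_j^l,w_i\rangle}{c^l_{ij}+c_{ij}} .
\end{equation}

\begin{lemma}\label{lem:variation}
If $L$ is surjective, then every $t^0\in\Skew_N$ is attainable at $(U_1^0,\dots,U_N^0)$.
\end{lemma}
\begin{proof}
Let $t$ range over a bounded neighbourhood of $t^0$. Choose $X$ linearly in $t$ so that $L(X)=\sqrt{r-1}\,t$. The columns of $Y_i=\begin{bmatrix}X_i^1&\cdots&X_i^{r-1}&0\end{bmatrix}$ are orthogonal to those of $U_i^0$. Hence
\[
U_i\coloneqq(U_i^0+\eta Y_i)(I_r+\eta^2Y_i^\tp Y_i)^{-1/2}=U_i^0+\eta Y_i+O(\eta^2)
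\]
lies in $V(n,r)$. Fix $i\ne j$. We have
\[
U_i^\tp U_j=C+\eta K+O(\eta^2),\qquad C=\diag(c^1_{ij},\dots,c^{r-1}_{ij},c_{ij}).
\]
The entries of $K$ are zero except for $K_{lr}=\langle X_i^l,w_j\rangle$ and $K_{rl}=\langle X_j^l,w_i\rangle$ with $l<r$.

The polar factor is $Q_{ij}=I_r+\eta\Omega+O(\eta^2)$ with $\Omega$ skew-symmetric. Since $U_i^\tp U_jQ_{ij}^\tp$ is symmetric, $C\Omega+\Omega C=K-K^\tp$. Thus $\Omega_{ll'}=0$ for $l,l'<r$, and $\Omega_{lr}$ is the $l$-th summand in \eqref{eq:L}. For $u=(1,\dots,1,0)^\tp/\sqrt{r-1}$ we obtain $\Omega u=-t_{ij}e_r$. Therefore $\sin\angle(u,Q_{ij}u)=\eta|t_{ij}|+O(\eta^2)$, uniformly in $t$.
\end{proof}

\subsection{A configuration with surjective variation}
We use Walecki's theorem that the complete graph on $2p$ vertices is an edge-disjoint union of $p$ Hamiltonian paths (see \cite{Alspach08}). Proving that a matrix generically has full rank by specializing it to incidence matrices of forests is a familiar device in rigidity theory \cite{Whiteley88}. Here the specialization takes place at a pole of the weights in \eqref{eq:L}.

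\begin{proposition}\label{prop:surjective}
Let $p,m\ge1$, and put $r=p+2$, $n=4p+m+2$ and $N=2pm$. There are configurations as above for which $L$ is surjective and all principal angles between the ranges of the $U_i^0$ are arbitrarily small.
\end{proposition}
\begin{proof}
We index the points by $i=(k,h)\in[2p]\times[m]$. Let $E_1,\dots,E_p$ be planes, let $E_{p+1}$ be a line, and let $F$ have an orthonormal basis $e,f_1,\dots,f_{2p},f'_1,\dots,f'_m$. The dimensions add up to $n$. Let $P_1,\dots,P_p$ be a Walecki decomposition of the complete graph on $[2p]$, and let $\pi_l(k)\in[2p]$ be the position of $k$ along $P_l$.

Fix $\phi_0\in(\pi/2,\pi)$ with $\phi_0/\pi$ irrational. Put $c=-\cos\phi_0\in(0,1)$ and $\beta=\sqrt{(1-c)/2}$. For a small $\phi>0$ we define
\[
w_i=\sqrt c\,e+\beta(f_k+f'_h),\qquad
x_i^l=\bigl(\cos(\pi_l(k)\phi),\ \sin(\pi_l(k)\phi)\bigr)\quad(l\le p).
\]
We let $x_i^{p+1}$ be a fixed unit vector. For distinct points $i=(k,h)$ and $j=(k',h')$, the number $c_{ij}$ equals $c$ if $k\ne k'$ and $h\ne h'$, and equals $c+\beta^2$ otherwise. Moreover, $c^l_{ij}=\cos(\nu^l_{kk'}\phi)$, where $\nu^l_{kk'}=\pi_l(k)-\pi_l(k')$ for $l\le p$ and $\nu^{p+1}_{kk'}=0$. All principal angles are small when $\phi_0$ is close to $\pi$ and $\phi$ is close to $0$. It therefore suffices to show that, for fixed $\phi_0$, the map $L$ is surjective for all sufficiently small $\phi>0$.

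We take
\[
X_i^l=\beta^{-1}\Bigl(\sum_{k'}y^l_{i,k'}f_{k'}+\sum_{h'}z^l_{i,h'}f'_{h'}\Bigr),\qquad y^l_{i,k}=z^l_{i,h}=0\quad\text{for }i=(k,h).
\]
Then $X_i^l\perp w_i$, and $\langle X_i^l,w_j\rangle=y^l_{i,k'}+z^l_{i,h'}$ for $j=(k',h')$.

Consider first the entries $L(X)_{ij}$ with $h=h'$ and $k<k'$. They involve only the unknowns $y$. The unknown $y^1_{i,k'}$ occurs in $L(X)_{ij}$ with a nonzero coefficient and occurs in no other entry of this kind. So we can choose $y$ to give these entries any prescribed values.

Now fix $y$ and a pair $h<h'$. The unknowns $\xi^l_k\coloneqq z^l_{(k,h),h'}$ and $\zeta^l_{k}\coloneqq z^l_{(k,h'),h}$ are the only $z$'s occurring in the block of entries $L(X)_{(k,h),(k',h')}$, and they occur in no other block. Up to nonzero constant factors, their contributions to this block are the $4p^2$ linear forms
\begin{equation}\label{eq:rows}
\sum_{l=1}^{p+1}\frac{\xi^l_k-\zeta^l_{k'}}{c+\cos(\nu^l_{kk'}\phi)}\quad(k\ne k'),\qquad\qquad
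\sum_{l=1}^{p+1}(\xi^l_k-\zeta^l_k)\quad(k=k').
\end{equation}
It remains to prove that these forms are independent for all small $\phi>0$.

The coefficients in \eqref{eq:rows} are meromorphic functions of $\phi\in\C$. Multiply the forms with $k\ne k'$ by $c+\cos\phi$ and let $\phi\to\phi_0$. Since $\phi_0/\pi$ is irrational, an integer $\nu$ satisfies $c+\cos(\nu\phi_0)=0$ only if $\nu=\pm1$. Also, $\nu^l_{kk'}=\pm1$ holds for exactly one $l$, namely the one for which $kk'$ is an edge of $P_l$. So the form indexed by $k\ne k'$ tends to $\xi^l_k-\zeta^l_{k'}$ for this $l$.

For each $l\le p$, these limits are the rows of the oriented incidence matrix of the bipartite double cover of $P_l$. This graph is a forest, so the rows are independent. Different values of $l$ involve different unknowns. Finally, the form indexed by $k=k'$ contains $\xi^{p+1}_k$, which occurs in no other limit form. Hence the $4p^2$ limit forms are independent.

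It follows that some maximal minor of \eqref{eq:rows} is a nonzero meromorphic function of $\phi$. Such a function has no zeros in a punctured neighbourhood of $0$.
\end{proof}

\begin{theorem}[capacity in higher rank]\label{thm:higher}
For every standard pair, every $r\ge3$ and every $n\ge4r-5$,
\[
(2r-4)(n-4r+6)\le\cN(n,r)\le2rn-r^2+r+1 .
\]
In particular, $\cN(n,r)=(2+o(1))\dim\Herm^+_{n,r}$ as $r\to\infty$ and $r/n\to0$.
\end{theorem}
\begin{proof}
The upper bound is Proposition~\ref{prop:count}. For the lower bound, put $p=r-2$ and $m=n-4r+6$, and let $D$ be a table on $2pm$ points. By (P1) and Proposition~\ref{prop:surjective}, there is a configuration with $d_{ij}<D_{ij}$ for $i\ne j$ and with $L$ surjective. Lemma~\ref{lem:variation} and Proposition~\ref{prop:realize} show that $D$ is realized in $\Herm^+_{n,r}$.
\end{proof}

\begin{corollary}\label{cor:size}
For every standard pair, the following hold.
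\begin{enumerate}[(a)]
\item If $2\le r\le n/2$, then $rn/24\le\cN(n,r)\le2rn$.
\item Every table on $N$ points is realized in some $\Herm^+_{n,r}$ with $n\le\sqrt{8N}+10$. If $n<\sqrt N-1$, then some table on $N$ points is realized in none of $\Herm^+_{n,1},\dots,\Herm^+_{n,n}$.
\item The least dimension of a manifold $\Herm^+_{n,r}$ realizing all tables on $N$ points lies between $(N-1)/2$ and $N/2+O(N^{2/3})$.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) The upper bound is Proposition~\ref{prop:count}. If $r\le5$, then Theorem~\ref{thm:universal} gives $\cN(n,r)\ge n\ge rn/5$. If $r\ge6$, take $p=\lfloor r/6\rfloor\ge r/12$ and $m=n-r-3p\ge n/4$. We use the configurations of Proposition~\ref{prop:surjective} in Proposition~\ref{prop:realize}, with all $r_i$ equal to $r$. The matrices have size $(4p+m+2)+(r-p-2)=n$. Hence $\cN(n,r)\ge2pm\ge rn/24$.

(b) Apply Theorem~\ref{thm:higher} with $p=\lceil\sqrt{N/8}\rceil$, $r=p+2$ and $n=8p+2$. It gives $\cN(n,r)\ge8p^2\ge N$. If $n<\sqrt N-1$, then $2\dim\Herm^+_{n,r}+1\le(n+1)^2<N$ for every $r$. So Proposition~\ref{prop:count} applies to each of the finitely many ranks.

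(c) The lower bound is Proposition~\ref{prop:count}. For the upper bound, take $p=\lceil N^{1/3}\rceil$, $m=\lceil N/(2p)\rceil$, $r=p+2$ and $n=4p+m+2$. Then $\cN(n,r)\ge N$ and $\dim\Herm^+_{n,r}\le rn=N/2+O(N^{2/3})$.
\end{proof}

\begin{remark}
The geometric distance between real matrices with principal angles below $\pi/2$ is unchanged when they are regarded as complex Hermitian matrices. So all our lower bounds on $\cN(n,r)$ also hold over $\C$. The upper bounds are proved over $\R$ only.
\end{remark}

\section{\texorpdfstring{$\GD_\geo$}{GD} as a relaxed distance function}\label{sec:relaxed}
The realizations above use $S_\eta$, whose condition number is $\eta^{-2}$. In this section we show that a large condition number is necessary for a large violation of the triangle inequality. An additive comparison of the squared closeness measure with a squared Riemannian distance is given in \cite[Proposition~2]{BS10}. The bound below is multiplicative and does not depend on $n$ or $r$.

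\begin{theorem}[relaxed triangle inequality]\label{thm:relaxed}
Let $A_0,\dots,A_k\in\Herm^+_{n,r}$, and let $\kappa$ be the ratio of the largest to the smallest nonzero eigenvalue of $A_0$. Then
\[
\GD_\geo(A_0,A_k)\le\Bigl(1+2\sqrt{\kappa^{1/2}-\kappa^{-1/2}}\Bigr)\sum_{j=1}^k\GD_\geo(A_{j-1},A_j).
\]
\end{theorem}
\begin{proof}
Write $A_j=U_jS_jU_j^\tp$. We choose $U_1,\dots,U_k$ successively so that \eqref{eq:GD} holds for $(A_{j-1},A_j)$ with $Q=I_r$. Then $U_{j-1}^\tp U_j$ is PSD. Let $d_j$ be the distance between the ranges of $A_{j-1}$ and $A_j$, and put
\[
\ell=\sum_jd_j,\qquad \ell'=\sum_j\delta(S_{j-1},S_j).
\]
By Minkowski's inequality, $(\ell^2+\ell'^2)^{1/2}\le\sum_j\GD_\geo(A_{j-1},A_j)$.

We first bound a polar factor of $M=U_0^\tp U_k$. We have $\lVert U_j-U_{j-1}\rVert\le d_j$ and $(U_j+U_{j-1})^\tp(U_j-U_{j-1})=0$. Hence
\[
\lVert M-I_r\rVert_\ast=\Bigl\lVert\sum_j\Bigl(U_0-\frac{U_j+U_{j-1}}2\Bigr)^{\!\tp}(U_j-U_{j-1})\Bigr\rVert_\ast
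\le\sum_j\Bigl(d_1+\dots+d_{j-1}+\frac{d_j}2\Bigr)d_j=\frac{\ell^2}2 .
\]
Let $Q$ be a polar factor of $M$ for which \eqref{eq:GD} holds. The singular values of $M$ are at most $1$, so
\[
\lVert M-Q\rVert_\ast=r-\lVert M\rVert_\ast\le\tr(I_r-M)\le\lVert M-I_r\rVert_\ast .
\]
Thus $Z\coloneqq Q-I_r$ satisfies $\lVert Z\rVert_\ast\le\ell^2$.

Next we bound $\delta(S_0,QS_0Q^\tp)$. Let $S$ be the multiple of $S_0$ with spectrum in $[\kappa^{-1/2},\kappa^{1/2}]$, and let $e^{x_1},\dots,e^{x_r}$ be the singular values of $G=S^{-1/2}QS^{1/2}$. Then $\delta(S_0,QS_0Q^\tp)^2=4\sum_lx_l^2$. The singular values of $G-G^{-\tp}$ are $2\sinh|x_l|$. With $C=\cosh(\frac12\log S)$ and $W=\sinh(\frac12\log S)$, we have
\[
G-G^{-\tp}=S^{-1/2}ZS^{1/2}-S^{1/2}ZS^{-1/2}=2(CZW-WZC).
\]
The nuclear norm of this matrix is at most
\[
4\cosh\bigl(\tfrac14\log\kappa\bigr)\sinh\bigl(\tfrac14\log\kappa\bigr)\ell^2=(\kappa^{1/2}-\kappa^{-1/2})\ell^2 .
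\]
Since $\sinh x\ge x+x^3/6\ge2x^2/\sqrt6$ for $x\ge0$, we conclude that
\[
\delta(S_0,QS_0Q^\tp)^2\le\sqrt6\,(\kappa^{1/2}-\kappa^{-1/2})\ell^2\le b^2\ell^2,\qquad b\coloneqq2\sqrt{\kappa^{1/2}-\kappa^{-1/2}}.
\]

Both $d$ and $\delta$ are metrics, and $\delta$ is congruence invariant. So $\delta(S_0,QS_kQ^\tp)\le b\ell+\ell'$, and
\[
\GD_\geo(A_0,A_k)\le\bigl(\ell^2+(\ell'+b\ell)^2\bigr)^{1/2}\le(1+b)(\ell^2+\ell'^2)^{1/2}.\qedhere
\]
\end{proof}

\begin{example}\label{ex:triangle}
Let $n=3$ and $r=2$. We take $A_j=U(z_j)S_\eta U(z_j)^\tp$ with
\[
z_0=z(0,\sqrt\eta),\qquad z_1=z(0,0),\qquad z_2=z(0,\ii\sqrt\eta).
\]
By \eqref{eq:chart}, $z_0^\ast z_1=z_1^\ast z_2=1$ and $z_0^\ast z_2=1+\ii\eta-\eta^2/4$. All principal angles are $O(\sqrt\eta)$. As $\eta\to0$, Lemma~\ref{lem:phase} and \eqref{eq:spikeGD} give
\[
\GD_\geo(A_0,A_1)+\GD_\geo(A_1,A_2)=O(\sqrt\eta),\qquad
\GD_\geo(A_0,A_2)\to\psi(1)=\sqrt2\log\frac{3+\sqrt5}2 .
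\]
Here $\kappa=\eta^{-2}$, so the triangle inequality fails by a factor of order $\kappa^{1/4}$. Adding identity and zero blocks gives the same example for all $2\le r<n$. Hence the exponent in Theorem~\ref{thm:relaxed} is optimal in this range, already for chains of length two.
\end{example}

\begin{thebibliography}{99}
\bibitem{Alspach08}
B.~Alspach. The wonderful Walecki construction. \emph{Bull. Inst. Combin. Appl.}, 52:7--20, 2008.

\bibitem{BS10}
S.~Bonnabel and R.~Sepulchre. Riemannian metric and geometric mean for positive semidefinite matrices of fixed rank. \emph{SIAM J. Matrix Anal. Appl.}, 31(3):1055--1070, 2009. arXiv:0807.4462.

\bibitem{CEM13}
S.~Chaturvedi, E.~Ercolessi, G.~Morandi, A.~Ibort, G.~Marmo, N.~Mukunda, and R.~Simon. Null phase curves and manifolds in geometric phase theory. arXiv:1302.0206, 2013.

\bibitem{Goldfarb84}
L.~Goldfarb. A unified approach to pattern recognition. \emph{Pattern Recognition}, 17(5):575--582, 1984.

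\bibitem{KDBBA20}
A.~Kacem, M.~Daoudi, B.~Ben Amor, S.~Berretti, and J.~C. Alvarez-Paiva. A novel geometric framework on Gram matrix trajectories for human behavior understanding. \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 42(1):1--14, 2020. arXiv:1807.00676.

\bibitem{Kulpa97}
W.~Kulpa. The Poincar\'e--Miranda theorem. \emph{Amer. Math. Monthly}, 104(6):545--550, 1997.

\bibitem{LSY19}
L.-H. Lim, R.~Sepulchre, and K.~Ye. Geometric distance between positive definite matrices of different dimensions. \emph{IEEE Trans. Inform. Theory}, 65(9):5401--5405, 2019. arXiv:1806.01428.

\bibitem{LY23}
P.~Liu and K.~Ye. Bundle-based similarity measurement for positive semidefinite matrices. arXiv:2312.13721, 2023.

\bibitem{Matousek02}
J.~Matou\v{s}ek. \emph{Lectures on Discrete Geometry}. Springer, New York, 2002.

\bibitem{Menger28}
K.~Menger. Untersuchungen \"uber allgemeine Metrik. \emph{Math. Ann.}, 100:75--163, 1928.

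\bibitem{Schoenberg35}
I.~J. Schoenberg. Remarks to Maurice Fr\'echet's article ``Sur la d\'efinition axiomatique d'une classe d'espace distanci\'es vectoriellement applicable sur l'espace de Hilbert''. \emph{Ann. of Math.}, 36(3):724--732, 1935.

\bibitem{Whiteley88}
W.~Whiteley. The union of matroids and the rigidity of frameworks. \emph{SIAM J. Discrete Math.}, 1(2):237--255, 1988.

\bibitem{YL16}
K.~Ye and L.-H. Lim. Schubert varieties and distances between subspaces of different dimensions. \emph{SIAM J. Matrix Anal. Appl.}, 37(3):1176--1197, 2016.
\end{thebibliography}
\end{document}
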